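# On the number of divisible statistics in a goodness-of-fit test: when the non-linear part of Pearson's $\chi^2$ cannot be improved

Claude

*Autonomous unpublished manuscript*

**Abstract.** For sparse Poisson frequencies in $K$ bins, one divisible statistic does not give an adequate goodness-of-fit test, whereas $K$ partial sums can. We study what lies in between. We consider tests of a simple hypothesis that accept when $r$ divisible statistics fall in a convex set. Their summands are non-random but otherwise arbitrary. The alternatives have Hölder smoothness $s>d/4$ on $[0,1]^d$.

If $r=o(K^{d/(4s)}/\log^8K)$, no such test has higher limiting maximin power than one statistic alone: Pearson's $\chi^2$ with its linear part removed. The minimax rate of testing is attained if and only if $r$ is at least of order $K^{2d/(4s+d)}$. We find the separation rate for every $r$ up to constants, except in a logarithmic window around $K^{d/(4s)}$ when $s\le d$, where a factor $\log^2K$ remains. The lower bounds need no moment conditions on the summands.

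## 1. Introduction

Let $\nu_1,\dots,\nu_K$ be independent Poisson frequencies with hypothetical means $m_1,\dots,m_K$. Pearson's $\chi^2$, the likelihood ratio and the number of empty bins all have the form $\sum_k g_k(\nu_k)$. Such sums are called divisible statistics. We study them in the sparse regime, where $K$ grows and the means stay bounded.

***One statistic against many.*** Building on Ivchenko and Medvedev (1981) and Khmaladze (1984), Algeri and Khmaladze (2024) establish three facts about contiguous alternatives. A single regular divisible statistic is blind to some of them. Its power cannot decrease if it is replaced by its linear part. Finally, sensitivity to all of them can be recovered from a process of partial sums.

For Pearson's statistic, the decomposition into a linear and a non-linear part is

$$\frac{(z-m)^2}{m}-1=\underbrace{\frac{z-m}{m}}_{g^{\parallel}}+\underbrace{\frac{(z-m)^2-z}{m}}_{g^{\perp}}. \tag{1}$$

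Under contiguous alternatives, $g^\perp$ contributes only noise.

These facts leave two questions. How large can the departures missed by the best single statistic be? And how many statistics must be combined before the guarantee improves?

***How many statistics are needed.*** We answer both questions for a simple hypothesis, non-random summands, convex acceptance regions and Hölder alternatives of smoothness $s>d/4$. Put $r_1=K^{d/(4s)}$ and $r_2=K^{2d/(4s+d)}$, so that $r_1<r_2<K$. The smallest $L_2$ distance that $r$ divisible statistics can detect uniformly has order

$$\psi_K(r)=\begin{cases}K^{-1/4}, & 1\le r\le r_1,\\ r^{-s/d}, & r_1\le r\le r_2,\\ K^{-2s/(4s+d)}, & r\ge r_2.\end{cases} \tag{2}$$

There is one qualification. When $s\le d$ and $r$ is within a factor $\log^8K$ of $r_1$, our lower bound is $\psi_K(r)/\log^2K$ (Proposition 7).

For $r=o(r_1/\log^8K)$ we also find the exact limiting maximin power, and it is attained by $g^\perp$ alone (Proposition 6). Thus the part of Pearson's statistic that is useless against contiguous alternatives gives a guarantee that polynomially many statistics cannot improve. The reason is that such a collection cannot tell some smooth departure from mere overdispersion (Proposition 5).

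***Relation to earlier work.*** The statistic defined by $g^\perp$ is due to Zelterman (1987). Optimality of $\chi^2$-type tests is known in two settings:

- among symmetric tests, which ignore the position of the bins (Holst, 1972; Ivchenko and Medvedev, 1979; Chibisov, 1991);
- against alternatives with no smoothness (Ermakov, 1998; Kipnis, 2026).

Here the alternatives are smooth and the summands may depend on position in any way. Unrestricted tests then do much better than $K^{-1/4}$: they reach the last rate in (2) (Ingster, 1987; Arias-Castro et al., 2018). A lower bound of order $K^{-1/4}$ must therefore use the structure of the test.

For linear summaries in Gaussian models, the relation between dimension and separation is described by Kolmogorov widths (Wei and Wainwright, 2017). Liu et al. (2018) found the threshold $r_2$, with $d=1$, for a kernel ridge test based on linear projections. The first regime in (2) comes from non-linear summands, which these results do not cover. Gribelyuk et al. (2025) transfer Gaussian lower bounds to linear summaries of discrete data. They require polynomially bounded integer coefficients and inputs of large variance, neither of which is available here.

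***Why we do not use a Gaussian approximation.*** Arbitrary divisible statistics need not be asymptotically normal. Even for regular ones, the dimension-free Berry–Esseen bound of Ling (2026) is uninformative beyond $r=K^{1/3}$, while $r_1$ and $r_2$ approach $K$ as $s\downarrow d/4$. Instead, we show that the discrete gradient of a slightly smoothed convex test is close in $\ell_1$ to an $r$-dimensional space. This bounds the curvature of the power function, and a minimum principle then produces the undetected alternative.

## 2. Modeling framework

Partition $[0,1]^d$ into $K=N^d$ equal cubes $\Delta_k$. Let $\Lambda$ be a known probability distribution with a continuous, strictly positive density $\lambda$, and let $T/K\to c\in(0,\infty)$. Under $\mathbb P_h$, the frequencies $\nu_k$ are independent Poisson variables with means

$$T\int_{\Delta_k}(1+h)\,d\Lambda .$$

The null hypothesis is $h=0$, so $m_k=T\Lambda(\Delta_k)$. These means are bounded away from $0$ and $\infty$.

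Fix $s>d/4$ and $R>0$. The Hölder ball consists of the functions whose derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $R$, and whose derivatives of the top order are Hölder with exponent $s-\lceil s\rceil+1$ and constant $R$. Let $\mathcal H(\varepsilon)$ be the set of $h\ge-1$ in this ball such that

$$\|h\|_\Lambda\ge\varepsilon,\qquad \int h\,q_i\,d\Lambda=0\quad(i=1,\dots,p). \tag{3}$$

Here $\|\cdot\|_\Lambda$ is the norm of $L_2(\Lambda)$, and $q_1,\dots,q_p\in L_2(\Lambda)$ are fixed, with $p\ge0$. Taking them to be the constant function and the scores of a parametric model gives the orthogonality conditions of Algeri and Khmaladze (2024, Section 5).

**Definition 1.** A test has *order $r$* if it accepts exactly when

$$S=\sum_{k=1}^K g_k(\nu_k)\in\mathcal C,$$

where $g_k:\{0,1,\dots\}\to\mathbb R^r$ are non-random functions and $\mathcal C\subseteq\mathbb R^r$ is a non-random convex set. Both may depend on $K$ and on the null hypothesis in any way.

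***Example I.*** A Bonferroni combination of $r$ one- or two-sided divisible tests has order $r$. So does a test that rejects for large values of a norm of $r$ divisible statistics. This includes Neyman's smooth tests, and the Kolmogorov–Smirnov and Cramér–von Mises functionals of $r$ partial sums.

Some restriction on $\mathcal C$ is unavoidable. If $\mathfrak p_k$ is the $k$th prime, the single statistic $\sum_k\nu_k\log\mathfrak p_k$ determines all the frequencies, so with arbitrary acceptance sets it reproduces every test.

**Definition 2.** Fix $0<\alpha<\beta<1$. The maximin power and the separation radius of order $r$ are

$$\mathrm{Pow}_K(r,\varepsilon)=\sup\ \inf_{h\in\mathcal H(\varepsilon)}\mathbb P_h(S\notin\mathcal C),\qquad \varepsilon^*_K(r)=\inf\{\varepsilon:\mathrm{Pow}_K(r,\varepsilon)\ge\beta\}.$$

The supremum is over tests of order $r$ with $\mathbb P_0(S\notin\mathcal C)\le\alpha$.

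Throughout, $L=\log K$ and $K$ is sufficiently large. Constants $C$ may change from line to line. They may depend on the fixed quantities above, but never on $K$, $r$ or the test. We write $\Phi$ for the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

For vectors, $|\cdot|$ is the Euclidean norm. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_{\rm HS}$ the Hilbert–Schmidt norm, and $\|\cdot\|_{\rm row}$ the largest Euclidean length of a row. Negative powers of a positive semidefinite matrix are taken on its range.

## 3. What $r$ divisible statistics can detect

The upper bounds use standard tests. Merge the bins into $q$ boxes with sides at most $t$. Let $N_i$ be the count in box $i$ and $M_i$ its null mean, and put

$$U_q=\sum_{i=1}^q\frac{(N_i-M_i)^2-N_i}{M_i}.$$

We reject when $U_q$ exceeds its null $(1-\alpha)$-quantile. Since $U_q$ is convex in $(N_1,\dots,N_q)$, this test has order $q$. When no bins are merged, $U_K$ is the divisible statistic defined by $g^\perp$ in (1), and the test has order one.

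**Proposition 1.**

(i) *If $T\varepsilon_K^2/\sqrt{2K}\to\vartheta\in(0,\infty)$, the smallest power of the test based on $U_K$ over $\mathcal H(\varepsilon_K)$ is at least $\Phi(\vartheta-z_\alpha)-o(1)$.*

(ii) *For all $r\ge1$, $\varepsilon_K^*(r)\le C\psi_K(r)$.*

*Proof.* Let $\delta_i$ be the $\Lambda$-average of $h$ on box $i$, and let $\bar h$ be the corresponding step function. The Poisson moment formulas give

$$EU_q=T\|\bar h\|_\Lambda^2,\qquad \operatorname{Var}U_q=\sum_i\bigl\{2(1+\delta_i)^2+4M_i\delta_i^2(1+\delta_i)\bigr\}\le C(q+EU_q). \tag{4}$$

For $t\le t'\le1$ we also have

$$\|h-\bar h\|_\Lambda\le C(t/t')\|h\|_\Lambda+C(t')^s. \tag{5}$$

To see this, enclose each box in a cube of side $t'$ inside $[0,1]^d$. On that cube, $h$ is within $C(t')^s$ of a Taylor polynomial. By equivalence of norms on polynomials of bounded degree, the oscillation of $h$ on the box is at most $C(t/t')$ times the root mean square of $h$ on the cube, plus $C(t')^s$. Square, multiply by the volume of the box and sum. The boxes whose cubes contain a given point have total volume at most $(3t')^d$, and (5) follows.

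For (i), take any sequence $h\in\mathcal H(\varepsilon_K)$. Here $t=1/N$ and $t^s=o(K^{-1/4})$. Letting $t'/t\to\infty$ slowly in (5) gives $\|\bar h\|_\Lambda\sim\|h\|_\Lambda$.

Along subsequences with $EU_K/\sqrt K\to\infty$, the power tends to one by (4). Along those on which this ratio is bounded, $\sum_k\delta_k^2=O(\sqrt K)$ and $\operatorname{Var}U_K\sim2K$. Lyapunov's theorem, under the null and under $h$, then gives (i).

For (ii), Chebyshev's inequality and (4) show that the power is at least $\beta$ once $T\|\bar h\|_\Lambda^2\ge C\sqrt q$. If $r\le r_1$, use $U_K$. Otherwise, let $q$ be the largest $d$th power not exceeding $\min(r,r_2)$, and take boxes with sides of order $q^{-1/d}$. By (5), $\|h\|_\Lambda\ge Cq^{-s/d}$ implies $\|\bar h\|_\Lambda\ge\|h\|_\Lambda/2$. Since $q\le r_2$ means $Kq^{-2s/d}\ge\sqrt q$, (ii) follows. ∎

## 4. On the behavior of convex tests on the discrete cube

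In Section 5, each frequency will be represented as a choice between two values. We therefore begin with sums $\sum_kx_kv_k$, where $x\in\{-1,1\}^K$, $v_k\in\mathbb R^r$ and $1\le r\le K$.

Let the signs $x_k$ be independent, with means $|\mu_k|\le1/4$. Put $y=x-\mu$ and $\xi_k=y_k/(1-\mu_k^2)$. Let $x^{(k)}$ be $x$ with its $k$th sign reversed. For a function $F$ on the cube, define $DF=(D_kF)_k$ by

$$F(x^{(k)})-F(x)=-2x_kD_kF(x).$$

The function $D_kF$ does not depend on $x_k$. The map $\mu\mapsto EF$ has gradient $E\,DF$ and Hessian $H=(E\,D_kD_lF)_{k,l}$, whose diagonal is zero. If $0\le F\le1$, then for every $K\times K$ matrix $M$,

$$E\langle M\xi,DF\rangle=\langle M,H\rangle,\qquad |E\,DF|\le1,\qquad\|H\|_{\rm HS}\le1. \tag{6}$$

The identity follows from $E[\xi_lD_kF]=H_{kl}$. The two bounds follow from Bessel's inequality for the orthogonal functions $y_k$ and $y_ky_l$, since $\operatorname{Var}F\le1/4$.

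By Hoeffding's inequality, outside an event of probability $K^{-10}$,

$$\max(|My|_\infty,|M\xi|_\infty)\le6\sqrt L\,\|M\|_{\rm row}. \tag{7}$$

The left side never exceeds $2\sqrt K\|M\|_{\rm row}$.

Suppose we are given weights $w_k\in[0,1]$ and a set $G\subseteq\{k:w_k=1\}$. Let $W$ and $V$ be the matrices with rows $w_kv_k^{\sf T}$ and $1_{\{k\in G\}}v_k^{\sf T}$, and put $B=V^{\sf T}V+K^{-6}W^{\sf T}W$. In this section we assume that no summand has high leverage:

$$w_k^2v_kv_k^{\sf T}\preceq L^{-3}W^{\sf T}W\ \text{ for all }k,\qquad v_kv_k^{\sf T}\preceq L^{-3}B\ \text{ for }k\in G. \tag{8}$$

Section 5 shows that this can always be arranged with few indices outside $G$.

Let $P=VB^{-1}V^{\sf T}$, let $P_W$ be the orthogonal projector onto the range of $W$, and let $I_G$ be the coordinate projector onto $G$. Both $P$ and $P_W$ lie between $0$ and $I$ and have rank at most $r$. By (8), their rows have length at most $L^{-3/2}$.

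Finally, put

$$\rho(u)=\min(u^2,|u|),\qquad \kappa=L\sqrt r,\qquad \mathcal D=\Bigl\{\varphi\in\mathbb R^r:\sum_k\rho\bigl((V\varphi)_k\bigr)\le\kappa,\ |W\varphi|\le K^2\Bigr\}.$$

We have $(I-P)V=K^{-6}VB^{-1}W^{\sf T}W$, and both $VB^{-1/2}$ and $K^{-3}WB^{-1/2}$ are contractions. Hence

$$|(I-P)V\varphi|\le1/K\qquad\text{for }\varphi\in\mathcal D. \tag{9}$$

### 4.1. The gradient is close to an $r$-dimensional space

Let $f$ be the maximum of finitely many affine functions of $x$. Assume that each of them has coefficients $(V\varphi)_k$ for $k\in G$, for some $\varphi\in\mathcal D$. Its other coefficients are arbitrary. Let $\varphi(x)$ be the direction belonging to a function that attains the maximum at $x$.

**Proposition 2.** *Assume (8). Fix a non-decreasing $\Psi:\mathbb R\to[0,1]$ with two bounded derivatives, and put*

$$F=\Psi(f),\qquad u=\Psi'(f)\,V\varphi(x),\qquad e=I_GDF-u.$$

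*Then $E|e|_1\le C\kappa$. Moreover, for every $K\times K$ matrix $M$,*

$$E|\langle My,e\rangle|+E|\langle M\xi,e\rangle|\le C\kappa\sqrt L\,\|M\|_{\rm row}. \tag{10}$$

*Proof.* Let $k\in G$ and $c_k=(V\varphi(x))_k$. Since $f$ is a maximum, $f(x^{(k)})\ge f(x)-2x_kc_k$. Also, $\Psi(t+t')\ge\Psi(t)+\Psi'(t)t'-C\rho(t')$ for all $t,t'$. As $\Psi$ is non-decreasing, these two facts give $x_ke_k\le C\rho(c_k)$. Therefore $|e_k|\le-x_ke_k+C\rho(c_k)$, and

$$|e|_1\le-\langle x,e\rangle+C\kappa. \tag{11}$$

By (9), every vector $b$ satisfies

$$\langle b-Pb,e\rangle=\langle I_Gb-Pb,DF\rangle+O(|b|/K). \tag{12}$$

Write $x=\mu+Py+(y-Py)$ and apply (12) with $b=y$:

$$-\langle x,e\rangle=-\langle\mu+Py,e\rangle-\langle I_Gy,DF\rangle+\langle Py,DF\rangle+O(1).$$

By (6), the second term has mean zero, and

$$|E\langle Py,DF\rangle|\le\|P\|_{\rm HS}\le\sqrt r. \tag{13}$$

For the first term, use (7). Its exceptional event is negligible, because $|V\varphi|_1\le K+\kappa$ and so $|e|_1\le CK$ everywhere. Thus (11) gives

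$$E|e|_1\le(1/4+6/L)\,E|e|_1+\sqrt r+C\kappa,$$

which proves the first claim. Applying (7) again gives (10). ∎

### 4.2. Smoothing a convex test changes its power little

We next smooth the indicator of a rejection region. In bounding the resulting loss, we separate facets near the mean from facets far from it. This device comes from Nazarov's (2003) proof of Ball's (1993) bound on Gaussian surface area. For related inequalities on the cube, stated in terms of the number of facets, see O'Donnell et al. (2022).

**Proposition 3.** *Assume (8), and let $\mathcal C\subseteq\mathbb R^r$ be convex. There is a function $F$ on the cube, not depending on $\mu$, with $0\le F\le1_{\{\sum_kx_kv_k\notin\mathcal C\}}$, such that the following hold whenever $|\mu|_\infty\le1/4$:*

$$\Pr\Bigl(\sum_kx_kv_k\notin\mathcal C\Bigr)\le EF+CL^{-1/3}; \tag{14}$$

*for every $K\times K$ matrix $M$,*

$$|\langle M,H\rangle|\le C\sqrt r\,\|B^{-1/2}V^{\sf T}M\|+C\bigl(|G^c|^{1/2}+L^{3/2}\sqrt r\bigr)\|M\|_{\rm row}; \tag{15}$$

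*and for every $b\in\mathbb R^K$,*

$$|\langle b,E\,DF\rangle|\le C\kappa\,|B^{-1/2}V^{\sf T}b|+C\bigl(|G^c|^{1/2}+\kappa\bigr)|b|_\infty. \tag{16}$$

*Proof.* If no point is rejected, take $F=0$. Otherwise, separate each rejected value strictly from the convex hull of the finitely many accepted values. The rejection region becomes $\{\max_if_i>0\}$, for finitely many functions

$$f_i(x)=\sum_kx_k\langle\varphi_i,v_k\rangle+\text{constant}.$$

If $W\varphi_i=0$, multiply $f_i$ by a positive number so large that it takes no value in $(0,1)$. Otherwise, scale it so that $\varphi_i\in\mathcal D$, with equality in at least one of the two constraints. In both cases $\varphi_i\in\mathcal D$.

Put $F=\Psi(\max_if_i)$, where $\Psi$ is smooth and non-decreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

*Derivatives.* By (12),

$$\langle b,DF\rangle=\langle I_{G^c}b+Pb,DF\rangle+\langle b-Pb,e\rangle+O(|b|/K). \tag{17}$$

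For fixed $b$, take expectations and use (6), Proposition 2 and $|Pb|\le|B^{-1/2}V^{\sf T}b|$. This gives (16).

With $b=M\xi$, relations (17), (6) and (10) give

$$|\langle M,H\rangle|\le\|I_{G^c}M\|_{\rm HS}+\|PM\|_{\rm HS}+C\kappa\sqrt L\,\bigl(\|M\|_{\rm row}+\|PM\|_{\rm row}\bigr).$$

The matrix $VB^{-1/2}$ has Hilbert–Schmidt norm at most $\sqrt r$ and rows of length at most $L^{-3/2}$. This proves (15).

*The boundary layer.* For (14), we must bound $\Pr(0<\max_if_i<1)$. We split the $f_i$ into classes. It suffices to bound

$$\varpi=\Pr(0<f<1),$$

where $f$ is now the maximum over one class. The class with $W\varphi_i=0$ has $\varpi=0$.

We use the following inequality twice. Let $\Psi_0$ be the convex function that vanishes on $(-\infty,-1]$ and has $\Psi_0''=1_{[-1,2]}$. Then $0\le\Psi_0'\le3$, and for $t\in[0,1]$,

$$\Psi_0(t+t')\ge\Psi_0(t)+\Psi_0'(t)t'+\rho(t')/2.$$

Let $c_k=c_k(x)$ be the coefficients of an affine function attaining the maximum $f(x)$. Since $\rho(2c_k)\ge2\rho(c_k)$,

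$$-2x_kD_k\Psi_0(f)\ge-2x_k\Psi_0'(f)c_k+\rho(c_k)1_{\{0<f<1\}}.$$

Multiply by $\omega_k(1-\mu_kx_k)$, where $\omega_k\ge0$ are constants. As $(1-\mu_kx_k)x_k=y_k$, the left side then has mean zero. Summing over $k$ gives

$$\tfrac34\,E\Bigl[1_{\{0<f<1\}}\sum_k\omega_k\rho(c_k)\Bigr]\le2\,E\Bigl[\Psi_0'(f)\sum_k\omega_ky_kc_k\Bigr]. \tag{18}$$

*First class: $|W\varphi_i|=K^2$.* Divide each $f_i$ by $|W\varphi_i|_1/K^2\ge1$, so that $|W\varphi_i|_1=K^2$. This can only enlarge the event $\{0<f<1\}$. Apply (18) with $\omega_k=w_k$. Since $\rho(t)\ge|t|-1$, the sum on the left is at least $K^2-K$. The sum on the right is

$$\langle P_Wy,W\varphi(x)\rangle\le K^2|P_Wy|_\infty.$$

By (7), $\varpi\le C/L$.

All remaining functions satisfy $\sum_k\rho((V\varphi_i)_k)=\kappa$. Condition on the signs outside $G$, and write $f_i=\langle y,V\varphi_i\rangle-t_i$. Split these functions at $t_*=\sqrt{rL}$. The bounds below are uniform in the conditioning.

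*Second class: $t_i>t_*$.* Apply Proposition 2 with a function $\Psi$ whose derivative vanishes outside $[-1,2]$ and is at least $1/4$ on $[0,1]$. If $i$ attains the maximum, then

$$\langle y,u\rangle=\Psi'(f)(f+t_i)\ge(t_*/4)\,1_{\{0<f<1\}}.$$

On the other hand, (9) gives $\langle y,u\rangle=\langle Py,DF\rangle-\langle Py,e\rangle+O(1)$. By (13) and (10), its mean is at most $\sqrt r+C\kappa/L+C\le C\sqrt r$. Hence $\varpi\le CL^{-1/2}$.

*Third class: $t_i\le t_*$.* Apply (18) with $\omega_k=1_{\{k\in G\}}$. The sum on the right equals $f+t_i$, so

$$\kappa\varpi\le8(Ef_++t_*). \tag{19}$$

For $c=V\varphi_i$, (9) gives $|c|_\infty\le L^{-3/2}|c|+1/K$. Since $c_k^2=\rho(c_k)\max(1,|c_k|)$, we get $|c|^2\le\kappa(1+L^{-3/2}|c|)$. As $\kappa\ge L$, it follows that $|c|\le2\kappa L^{-1/2}$.

The Efron–Stein inequality now gives

$$\operatorname{Var}f\le\sum_kE\bigl(f(x)-f(x^{(k)})\bigr)_+^2\le16\kappa^2/L.$$

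Since $\Pr(f<1)\ge\varpi$, Chebyshev's inequality gives $Ef_+\le1+2(\operatorname{Var}f/\varpi)^{1/2}$ when $\varpi>0$. Substituting in (19) yields $\varpi^{3/2}\le CL^{-1/2}$. Together, the three bounds prove (14). ∎

## 5. On the impossibility of separating smooth departures from overdispersion

### 5.1. Setting aside influential values

The summands of a divisible statistic may live on many different scales. The next proposition is what allows us to impose no conditions on them. Its first step is a version of the reweighting lemma of Cohen et al. (2015). Its second step follows the outlier removal of Dunagan and Vempala (2004).

**Proposition 4.** *Let $\mathcal O$ be a finite set with masses $\pi(o)>0$ and vectors $v(o)\in\mathbb R^r$, and put $\ell=L^{-3}/2$. There are $w:\mathcal O\to[0,1]$ and $\mathcal G\subseteq\{w=1\}$, with $\pi(\mathcal G^c)\le CrL^4$, such that*

$$w^2vv^{\sf T}\preceq\ell\,\Sigma_w\ \text{ on }\mathcal O,\qquad vv^{\sf T}\preceq\ell\,\Sigma\ \text{ on }\mathcal G,$$

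*where $\Sigma_w=\sum_{\mathcal O}\pi w^2vv^{\sf T}$ and $\Sigma=\sum_{\mathcal G}\pi vv^{\sf T}+K^{-6}\Sigma_w$.*

*Proof.* For $t>0$, consider all $w$ that satisfy $w^2vv^{\sf T}\preceq\ell(\Sigma_w+tI)$ on $\mathcal O$. This family is compact, contains zero and is closed under pointwise maxima. It therefore has a greatest element $w_t$.

Wherever $w_t<1$, maximality forces $w_t^2v^{\sf T}(\Sigma_{w_t}+tI)^{-1}v=\ell$. The $\pi$-weighted sum of these quadratic forms over $\mathcal O$ is at most $r$, so $\pi\{w_t<1\}\le r/\ell$. As $t\downarrow0$, $w_t$ decreases to a function $w$ that satisfies the first inequality and has $\pi\{w<1\}\le r/\ell$.

Now start from $\mathcal G=\{w=1\}$ and work on the range of $\Sigma_w$. While some $o\in\mathcal G$ has $v^{\sf T}\Sigma^{-1}v>\ell$, delete it from $\mathcal G$. Each deletion multiplies $\det\Sigma$ by at most $e^{-\ell\pi(o)}$. At all times,

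$$K^{-6}\Sigma_w\preceq\Sigma\preceq(1+K^{-6})\Sigma_w.$$

The deleted mass is therefore at most $(r/\ell)\log(1+K^6)$. ∎

### 5.2. An undetected perturbation

Let $Q_1,\dots,Q_K$ be distributions on a finite set. Let $\tau_k$ be functions with $E_{Q_k}\tau_k=0$ and $|\tau_k|\le a\le1/8$. Let $\mathcal B_1,\dots,\mathcal B_J$ be disjoint non-empty blocks of at most $n$ indices each, with $\tau_k=0$ outside the blocks.

For $\sigma\in[-1,1]^J$, let $\mathbb Q_\sigma$ be the product law with marginals $(1+\sigma_j\tau_k)Q_k$ for $k\in\mathcal B_j$, and $Q_k$ elsewhere. Let $J_\sigma$ be the number of $j$ with $|\sigma_j|<1$.

**Proposition 5.** *Let $\mathcal U\subseteq\mathbb R^J$ be a subspace of codimension at most $p$, and let $\zeta>0$.*

(i) *Consider a test of order $r\le K$, and suppose that*

$$\zeta\ge Ca^2\min\bigl(L^2\sqrt{nr},\ L^4r^2\bigr),$$

*with $C$ a sufficiently large absolute constant. Then there is $\sigma\in\mathcal U\cap[-1,1]^J$ such that*

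$$J_\sigma\le p+2r+\sqrt\zeta\,J,\qquad \mathbb Q_\sigma(\text{reject})\le\mathbb Q_0(\text{reject})+\sqrt\zeta+CL^{-1/3}. \tag{20}$$

(ii) *For an arbitrary test, the same holds with the term $2r$ omitted, provided that $\zeta\ge4n\,(J\max_kE_{Q_k}\tau_k^4)^{1/2}$.*

*Proof. Reduction to signs.* Draw $Z_k$ and $Z_k'$ from $Q_k$, all independently, and put $a_k=\tau_k(Z_k)-\tau_k(Z_k')$. Let $A$ be the $K\times J$ matrix with $A_{kj}=a_k1_{\{k\in\mathcal B_j\}}$. Then $\|A\|\le2a\sqrt n$.

Given the pairs, draw independent signs with mean vector $\mu=A\sigma$, so that $|\mu|_\infty\le1/4$. Set $\nu_k=Z_k$ if $x_k=1$, and $\nu_k=Z_k'$ otherwise. For $k\in\mathcal B_j$, each of the two cases contributes $Q_k(z)(1+\sigma_j\tau_k(z))/2$ to $\Pr(\nu_k=z)$. Thus $\nu$ has law $\mathbb Q_\sigma$, while the law of the pairs does not depend on $\sigma$.

Given the pairs, $S$ is a constant plus $\sum_kx_kv_k$, where $v_k=\{g_k(Z_k)-g_k(Z_k')\}/2$.

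Apply Proposition 4 to the triples $(k,z,z')$ of positive mass $Q_k(z)Q_k(z')$, with vectors $\{g_k(z)-g_k(z')\}/2$. Put

$$w_k=w(k,Z_k,Z_k'),\qquad G=\{k:(k,Z_k,Z_k')\in\mathcal G\}.$$

In the notation of Section 4,

$$E\,W^{\sf T}W=\Sigma_w,\qquad EB=\Sigma,\qquad E|G^c|\le CrL^4.$$

*Concentration.* We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $X_k$ be independent centered $d_1\times d_2$ matrices with $\|X_k\|\le b$. Suppose that $\sum_kEX_kX_k^{\sf T}$ and $\sum_kEX_k^{\sf T}X_k$ have norm at most $\varsigma^2$. Then

$$\Pr\Bigl(\Bigl\|\sum_kX_k\Bigr\|\ge t\Bigr)\le(d_1+d_2)\exp\Bigl(-\frac{t^2}{2\varsigma^2+2bt/3}\Bigr).$$

After standardization by $\Sigma_w$ and $\Sigma$ respectively, the summands of $W^{\sf T}W$ and $B$ are positive semidefinite, with norm at most $L^{-3}$. Taking $b=\varsigma^2=L^{-3}$ and $t=1/2$, we find that, with probability at least $1-1/K$,

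$$W^{\sf T}W\succeq\Sigma_w/2,\qquad B\succeq\Sigma/2. \tag{21}$$

These inequalities imply (8). They also imply that $B$ and $\Sigma$ have the same range.

Next, put

$$Y=\Sigma^{-1/2}V^{\sf T}A,\qquad l_j=\sum_{k\in\mathcal B_j}E\bigl[1_{\{k\in G\}}|\Sigma^{-1/2}v_k|^2\bigr].$$

Since $\sum_jl_j\le r$, the non-random subspace

$$\mathcal U_0=\{\sigma\in\mathcal U:\ (EY)\sigma=0,\ \ \sigma_j=0\text{ whenever }l_j>1\}$$

has codimension at most $p+2r$ in $\mathbb R^J$.

Let $Y^\circ$ be $Y$ with the columns having $l_j>1$ set to zero. It is a sum of independent matrices indexed by $k$. After centering, the Bernstein inequality applies with $b=4a$ and $\varsigma^2=4a^2$. With probability at least $1-1/K$,

$$\|Y^\circ-EY^\circ\|\le CaL. \tag{22}$$

On $\mathcal U_0$, the matrices $Y$ and $Y^\circ-EY^\circ$ agree.

Let $\mathcal E$ be the event that (21) and (22) hold. On $\mathcal E$, take $F$ from Proposition 3 for the appropriate translate of $\mathcal C$. Off $\mathcal E$, take $F=0$. Let $\mathcal F(\sigma)$ be the expectation of $F$ over both the pairs and the signs. It is a polynomial in $\sigma$, and by (14),

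$$\mathcal F(\sigma)\le\mathbb Q_\sigma(\text{reject})\le\mathcal F(\sigma)+CL^{-1/3}. \tag{23}$$

*Curvature.* Let $\Pi$ be the orthogonal projector onto any subspace of $\mathcal U_0$, and put $M=A\Pi A^{\sf T}$. Then $\|M\|_{\rm row}\le4a^2\sqrt n$. On $\mathcal E$,

$$\|B^{-1/2}V^{\sf T}M\|\le\sqrt2\,\|Y\Pi\|\,\|A\|\le Ca^2L\sqrt n.$$

By (15), at every $\sigma\in[-1,1]^J$,

$$\operatorname{tr}\bigl(\Pi\,\nabla^2\mathcal F(\sigma)\bigr)=E\langle M,H\rangle\le Ca^2L^2\sqrt{nr}. \tag{24}$$

*Minimum principle.* Suppose first that the right side of (24) is at most $\zeta$. Let $\sigma$ minimize

$$\mathcal F(\sigma)-\sqrt\zeta\,|\sigma|^2/J\qquad\text{over }\ \mathcal U\cap[-1,1]^J.$$

Comparison with the origin gives $\mathcal F(\sigma)\le\mathcal F(0)+\sqrt\zeta$.

Let $\Pi$ project onto the vectors of $\mathcal U_0$ that vanish wherever $|\sigma_j|=1$. Its rank is at least $J_\sigma-p-2r$. Small moves along these vectors are feasible in both directions, so $\Pi\,\nabla^2\mathcal F(\sigma)\,\Pi\succeq(2\sqrt\zeta/J)\,\Pi$. By (24),

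$$2\sqrt\zeta\,(J_\sigma-p-2r)/J\le\zeta.$$

Together with (23), this proves (20).

Suppose instead that $\zeta\ge Ca^2L^4r^2$. Take an extreme point $\sigma$ of $\mathcal U_0\cap[-1,1]^J$, so that $J_\sigma\le p+2r$. The vector $Y\sigma$ is a sum of independent vectors and has mean zero, which gives $E|Y\sigma|^2\le4a^2r$. By (16) with $b=A\sigma$,

$$\Bigl|\frac{d}{dt}\mathcal F(t\sigma)\Bigr|\le CarL^2\qquad(0\le t\le1).$$

Integrating and using (23) again proves (20).

For (ii), take $F$ to be the test itself and $\mathcal U_0=\mathcal U$. By (6), the trace in (24) is at most

$$E\|A^{\sf T}A\|_{\rm HS}\le n\bigl(J\max_kEa_k^4\bigr)^{1/2}\le\zeta.$$

The minimum principle then applies unchanged. ∎

### 5.3. Return to Poisson frequencies

Fix a smooth function $0\le\chi\le1$, compactly supported in $(0,1)^d$, with $\int\chi^2\ge2/3$. Let $\varepsilon=O(K^{-1/4})$ satisfy $N\varepsilon^{1/s}\to\infty$. Because $s>d/4$, the second condition holds whenever $\varepsilon$ is at least of order $K^{-2s/(4s+d)}$.

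Put $N_1=\lceil C_1N\varepsilon^{1/s}\rceil$. Form $J=\lfloor N/N_1\rfloor^d$ disjoint cubic blocks of $n=N_1^d$ bins each. Then $J\asymp\varepsilon^{-d/s}$ and $nJ/K\to1$. Let $\chi_j$ be $\chi$ rescaled to block $j$, and let $\lambda_j$ be the value of $\lambda$ at the center of that block. Define

$$h_\sigma=\varepsilon\sum_{j=1}^J\sigma_j\lambda_j^{-1/2}\chi_j,\qquad\sigma\in[-1,1]^J.$$

For a sufficiently large constant $C_1$, all these functions lie in the Hölder ball and exceed $-1$. The orthogonality conditions in (3) define a subspace $\mathcal U$ of codimension at most $p$. By uniform continuity of $\lambda$,

$$\|h_\sigma\|_\Lambda^2=(1+o(1))\,\varepsilon^2\,\frac{|\sigma|^2}{J}\int\chi^2. \tag{25}$$

Under $h_\sigma$, a bin $k$ in block $j$ has mean $m_k(1+\sigma_jb_k)$, where

$$0\le b_k\le C\varepsilon,\qquad m_kb_k^2\le(1+o(1))\,T\varepsilon^2/K. \tag{26}$$

Put $b_k=0$ outside the blocks.

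For $|t|\le1$, let $Q_k^t$ be the Poisson law with mean $m_k(1+tb_k)$, conditioned on $z\le L$. The means are bounded, so conditioning all $K$ frequencies in this way changes their joint law by $o(1)$ in total variation.

The density $\varrho_t$ of $Q_k^t$ with respect to $Q_k^0$ is proportional to $(1+tb_k)^z$. Since $\varepsilon L\to0$, differentiation in $t$ gives, uniformly for $z\le L$,

$$\varrho_t(z)=1+o(1),\qquad|\partial_t\varrho_t(z)|\le C\varepsilon(1+z),\qquad|\partial_t^2\varrho_t(z)|\le C\varepsilon^2(1+z)^2.$$

We apply Proposition 5 with

$$Q_k=\frac{Q_k^1+Q_k^{-1}}2,\qquad\tau_k=\frac{\varrho_1-\varrho_{-1}}{\varrho_1+\varrho_{-1}}.$$

Then $a\le C\varepsilon L$ and $E_{Q_k}\tau_k^4\le C\varepsilon^4$. We may therefore take $\zeta$ equal to $\zeta_1$ or $\zeta_2$ in part (i), and to $\zeta_3$ in part (ii), where

$$\zeta_1=C\varepsilon^2L^4\sqrt{Kr/J},\qquad\zeta_2=C\varepsilon^2L^6r^2,\qquad\zeta_3=C\varepsilon^2K/\sqrt J. \tag{27}$$

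The law $(1+t\tau_k)Q_k$ interpolates linearly between $Q_k^{-1}$ and $Q_k^1$. It equals $Q_k^t$ at $t=\pm1$. For other $t$, the bound on $\partial_t^2\varrho_t$ shows that its squared Hellinger distance from $Q_k^t$ is at most $C\varepsilon^4$. Squared Hellinger distances are subadditive over products, so

$$\|\mathbb Q_\sigma-\mathbb P_{h_\sigma}\|_{\rm TV}\le C\varepsilon^2\sqrt{nJ_\sigma}+o(1). \tag{28}$$

Up to the truncation, $\mathbb Q_0$ is an overdispersed version of the null. Each $\nu_k$ is Poisson with mean $m_k(1\pm b_k)$, and the sign is chosen independently in each bin. When $\zeta$ and $r/J$ are small, (20) and (28) say that some smooth alternative is rejected hardly more often than $\mathbb Q_0$, under which every frequency has exactly its null mean.

## 6. On the best use of $r$ divisible statistics

### 6.1. One statistic is as good as polynomially many

**Proposition 6.** *In the framework of Section 2, suppose that*

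$$1\le r=o\bigl(K^{d/(4s)}/\log^8K\bigr),\qquad T\varepsilon_K^2/\sqrt{2K}\to\vartheta\in(0,\infty).$$

*Then*

$$\mathrm{Pow}_K(r,\varepsilon_K)\to\Phi(\vartheta-z_\alpha).$$

*The limit is attained by the test of order one that rejects for large values of*

$$U_K=\sum_{k=1}^K\frac{(\nu_k-m_k)^2-\nu_k}{m_k}.$$

*Proof.* By Proposition 1(i), only the upper bound remains. Take any sequence of tests of order $r$ and level $\alpha$. Fix $\gamma>0$, and use Section 5.3 with $\varepsilon=(1+\gamma)\varepsilon_K$ and $\int\chi^2>(1+\gamma)^{-2}$.

Here $J\asymp r_1$, so $\zeta_1\to0$. Proposition 5(i) gives $\sigma\in\mathcal U$ with $J_\sigma=o(J)$. By (25), $h_\sigma\in\mathcal H(\varepsilon_K)$ for large $K$. By (20) and (28),

$$\mathbb P_{h_\sigma}(\text{reject})\le\mathbb Q_0(\text{reject})+o(1).$$

At a cost of $o(1)$, remove the truncation from $\mathbb Q_0$. Its likelihood ratio with respect to $\mathbb P_0$ is then the product over $k$ of

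$$\tfrac12\sum_{\pm}e^{\mp m_kb_k}(1\pm b_k)^{\nu_k}=1+\tfrac12b_k^2\bigl\{(\nu_k-m_k)^2-\nu_k\bigr\}+O(\varepsilon^4).$$

The remainder is centered, and is bounded as stated in $L_4(\mathbb P_0)$.

Put $\varsigma_K^2=\frac12\sum_km_k^2b_k^4$. By (26), $\varsigma_K\le(1+\gamma)^2\vartheta+o(1)$. Along any subsequence with $\varsigma_K\to\varsigma$, Taylor's formula and Lyapunov's theorem show that the log-likelihood ratio converges under $\mathbb P_0$ to $N(-\varsigma^2/2,\varsigma^2)$. The Neyman–Pearson lemma gives

$$\mathbb Q_0(\text{reject})\le\Phi\bigl((1+\gamma)^2\vartheta-z_\alpha\bigr)+o(1).$$

Let $\gamma\downarrow0$. ∎

***Example II.*** Compare $U_K$ with the linear part of Pearson's statistic, $\sum_k(\nu_k-m_k)/m_k$. The mean of the latter is a linear functional of $h$. Any fixed $(p+2)$-dimensional space of smooth functions contains an $h$ of norm $\varepsilon_K$ that annihilates this functional and satisfies (3). For every sequence $\varepsilon_K\to0$, however slow, the standardized linear statistic has its null limit under these alternatives. Its limiting maximin power is therefore at most $\alpha$.

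This does not contradict the dominance theorem of Algeri and Khmaladze (2024, Proposition 7), which concerns departures of order $K^{-1/2}$. It shows that the ranking of $g^\parallel$ and $g^\perp$ is reversed when power must be guaranteed over a smoothness class at distance $K^{-1/4}$.

### 6.2. The separation rate as a function of $r$

**Proposition 7.** *In the framework of Section 2, with $\psi_K$ as in (2),*

$$C^{-1}\psi_K(r)\le\varepsilon_K^*(r)\le C\psi_K(r) \tag{29}$$

*in each of the following cases:*

(i) *$s>d$ and $r\ge1$ is arbitrary;*

(ii) *$d/4<s\le d$ and $r\notin(r_1/\log^8K,\ r_1\log^8K)$.*

*In the remaining case, (29) holds with its left side divided by $\log^2K$. For every $s>d/4$,*

$$\varepsilon_K^*(r)=O\bigl(K^{-2s/(4s+d)}\bigr)\quad\text{if and only if}\quad\liminf_{K\to\infty}\ r/K^{2d/(4s+d)}>0.$$

*Proof.* The upper bound is Proposition 1(ii). For the lower bound, take a test of order $r$ and level $\alpha$. Use Section 5.3 with $\varepsilon\le\eta\psi_K(r)$, where $\eta\in(0,1)$ is a small constant. The constants $C$ below do not depend on $\eta$.

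Apply (28) at the point $\sigma$ given by Proposition 5, and also at the origin. Since $\varepsilon^2\sqrt K\le\eta^2$,

$$\mathbb P_{h_\sigma}(\text{reject})\le\alpha+C\eta^2+\sqrt\zeta+o(1). \tag{30}$$

For $r\le r_2$ we use part (i) of Proposition 5, and then $r/J\le Cr\varepsilon^{d/s}\le C\eta^{d/s}$. For $r>r_2$ we use part (ii), whose bound on $J_\sigma$ does not involve $r$.

Suppose that $\zeta\le C\eta^2$. For small $\eta$, we then have $J_\sigma\le J/2$, so $h_\sigma\in\mathcal H(\varepsilon/2)$ by (25). The right side of (30) is below $(\alpha+\beta)/2$, uniformly over the tests. Hence $\varepsilon_K^*(r)\ge\varepsilon/2$.

It remains to check that $\zeta\le C\eta^2$. First take $\varepsilon=\eta\psi_K(r)$, and use (27) with $J\asymp\varepsilon^{-d/s}$.

- If $r\le r_1L^{-8}$, then $\zeta_1^2\le C\eta^4L^8r/r_1\le C\eta^4$.
- If $r_1L^8\le r\le r_2$, then $\zeta_1^2\le C\eta^4L^8(r_1/r)^{4s/d}\le C\eta^4$, because $4s>d$.
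- If $r>r_2$, then $\zeta_3\le CK\varepsilon^{2+d/(2s)}\le C\eta^2$.
- If $s>d$ and $r\le r_1L^8$, then $\zeta_2\le CK^{-1/2+d/(2s)}L^{22}\to0$.

In the remaining case, take $\varepsilon=\eta\psi_K(r)/L^2$. Then $\zeta_1\le C\eta^2\sqrt{r/J}\le C\eta^2$.

For the last assertion, sufficiency follows from the upper bound. If $r=o(r_2)$ along a subsequence, put $r'=\max(r,\lceil r_1L^8\rceil)$, which is also $o(r_2)$. A test of order $r$ also has order $r'$, so

$$\varepsilon_K^*(r)\ge\varepsilon_K^*(r')\ge C^{-1}(r')^{-s/d}.$$

This is of larger order than $r_2^{-s/d}=K^{-2s/(4s+d)}$. ∎

***Example III.*** For a spectrum with Lipschitz departures, $d=s=1$. A test of order $o(K^{1/4}/\log^8K)$ gives no better limiting guarantee than $U_K$. The optimal rate $K^{-2/5}$ requires order $K^{2/5}$.

For a three-dimensional data cube with Lipschitz departures, the two thresholds are $r_1=K^{3/4}$ and $r_2=K^{6/7}$. By Example I, these limits apply to Kolmogorov–Smirnov tests computed on $r$ sets, however the sets and the summands are chosen.

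## 7. Summary of the main results and final remarks

For a simple hypothesis and Hölder alternatives with $s>d/4$, convex tests built from $r$ divisible statistics pass through three regimes.

1. Up to about $K^{d/(4s)}$ statistics, the non-linear part of Pearson's $\chi^2$ alone attains the limiting maximin power (Proposition 6).
2. Between about $K^{d/(4s)}$ and $K^{2d/(4s+d)}$ statistics, the counts in $r$ merged bins are rate-optimal, and non-linear summands do not improve the rate.
3. From order $K^{2d/(4s+d)}$ onwards, the unrestricted minimax rate is attained (Proposition 7).

Two limitations remain. First, we have not removed the logarithmic gap near $r=K^{d/(4s)}$ when $d/4<s\le d$. Second, the summands must be non-random. This includes the projected statistics of Algeri and Khmaladze (2024) evaluated at a fixed parameter value. It does not include randomized weights or statistics evaluated at an estimated parameter. The lower bounds carry over to a test with an estimated parameter if it agrees with its projected version with probability tending to one, under the null and uniformly over the alternatives of Section 5.3. We have not established that agreement here.
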